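# Tight Bounds on Suffix Compatibility for Learning-Augmented Moment Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

For fixed $p>2$, a heavy-hitter oracle lowers the space needed to estimate the $F_p$ moment of a stream from $\widetilde\Theta(n^{1-2/p})$ to $\widetilde\Theta(n^{1/2-1/p})$. Nagawanshi, Panthangi, Wang, Woodruff and Zhou (ICLR 2026) extended this saving to time-decay models, assuming an oracle that covers every suffix of the stream. We determine how far that assumption can be relaxed. For every non-increasing decay function and every set of suffixes covered by an error-free oracle, we find the space complexity up to polylogarithmic factors. The bounds are for constant accuracy and streams of polynomial length with one insertion per step.

On sliding windows of size at least $n$, an oracle restarted at regular intervals keeps the full saving only with $\widetilde\Omega(n^{1/2-1/(2p)})$ restarts per window, and this many suffice. Under polynomial decay $\tau^{-s}$ with $0<s<1$, on streams of length at least $n^{1/(1-s)}$, the best choice of $r\ge1$ suffixes gives space $\widetilde\Theta(n^{(1/2-1/p)(1+\sigma^r)})$, where $\sigma=\max\{0,\frac{sp-1}{sp-s}\}$. Thus one suffix gives the full saving when $s\le 1/p$. For $1/p<s<1$, the number needed is $\Theta(\log\log n)$, even if the algorithm chooses them adaptively.

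## 1 Introduction

In the streaming model, items from a universe $[n]$ arrive one at a time, and an algorithm with little memory must estimate a function of their frequency vector $\mathbf x$. The moments $F_p=\|\mathbf x\|_p^p$ have been the standard test case since [AMS99]. For $p>2$ and constant accuracy, their space complexity is $\widetilde\Theta(n^{1-2/p})$ [BJKS04, CKS03, IW05]. Here and below, tildes hide factors polylogarithmic in $n$.

**Learning-augmented algorithms.** Hsu et al. [HIKV19] proposed giving a streaming algorithm a learned predictor of the frequent items. Jiang et al. [JLL+20] considered an oracle that tells whether $x_i^p\ge F_p/\sqrt n$, and showed that the space complexity then becomes $\widetilde\Theta(n^{1/2-1/p})$. Since predictions are costly, other work limits their number, for example in caching [IKPP22] and frequency estimation [ACN+23].

**Time-decay streams.** In a time-decay model [CS03], an update of age $\tau$ has weight $w(\tau)$. The main examples are sliding windows [DGIM02], polynomial decay and exponential decay. Shahout, Sabek and Mitzenmacher [SSM24] observed that predictions for the whole stream can be misleading inside a window, and suggested periodic retraining as a direction for future work.

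Nagawanshi et al. [NPW+26] gave $\widetilde O(n^{1/2-1/p})$-space algorithms for all three models, using a *suffix-compatible* oracle that knows the heavy hitters of every suffix. Their space bound matches the lower bound of [JLL+20]. Their oracle, however, solves $m$ prediction problems on a stream of length $m$, whereas the oracle of [JLL+20] solves one. We ask *how many of these problems must be solved, and how much space is needed when fewer are*. We know of no earlier lower bound that depends on which suffixes are covered.

**Our results.** Throughout, $p>2$ is fixed, $m\le\mathrm{poly}(n)$, each step inserts one item, and the estimate is requested at the end of the stream. The oracle is exact on the suffixes it covers and unavailable on the others. The following bounds are for constant accuracy.

- *General decay.* For every non-increasing $w$ and every set $\mathcal L$ of covered suffixes, the space complexity is $\widetilde\Theta(D^{1-2/p})$ for an explicit parameter $D=D(w,\mathcal L)$. Given a bound on $D$, the algorithm does not need to know $m$ or $w$ while it reads the stream.
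- *Sliding windows.* If the window has size at least $n$ and $r$ evenly spaced covered suffixes begin in each window, the space is $\widetilde\Theta(n^{1/2-1/p}+n^{1-2/p}/r^{(p-2)/(p-1)})$. Polylogarithmically many suffixes per window therefore save only polylogarithmic factors over having no oracle.
- *Polynomial decay.* For $w(\tau)=\tau^{-s}$ with $0<s<1$ and $m\ge n^{1/(1-s)}$, the best $r\ge 1$ suffixes give space $\widetilde\Theta(n^{(1/2-1/p)(1+\sigma^r)})$, where $\sigma=\max\{0,\frac{sp-1}{sp-s}\}$. Choosing the suffixes adaptively gains at most a constant factor in $r$.

For example, take $p=3$ and $s=1/2$. The exponent of $n$ is $1/3$ with no oracle, $1/4$ with the whole-stream oracle, and $5/24$ with two suffixes. No constant number of suffixes achieves the exponent $1/6$ of [NPW+26].

| Model | Covered suffixes | Space bound | Remark |
|---|---|---|---|
| Streaming | whole stream | $\widetilde\Theta(n^{1/2-1/p})$ | [JLL+20] |
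| Windows, polynomial and exponential decay | all | $\widetilde O(n^{1/2-1/p})$ | [NPW+26] |
| Any decay | any set | $\widetilde\Theta(D^{1-2/p})$ | Theorem 1 |
| Sliding window | $r$ per window | $\widetilde\Theta(n^{1/2-1/p}+n^{1-2/p}/r^{(p-2)/(p-1)})$ | Theorem 3 |
| Polynomial decay, $0<s<1$ | best $r$ | $\widetilde\Theta(n^{(1/2-1/p)(1+\sigma^r)})$ | Theorem 4 |
| Polynomial decay, $1/p<s<1$ | $r$, adaptive | $\widetilde\Omega(n^{(1/2-1/p)(1+\sigma^{12r})})$ | Theorem 5 |

*Table 1: Bounds for threshold $1/\sqrt n$, under the assumptions above.*

**Our techniques.** The oracle measures heaviness against an unweighted norm. A burst of one item at old ages, which we call a *mask*, can raise that norm greatly while adding little decayed weight. We hide the usual set-disjointness instance [AMS99, BJKS04, CKS03] under a mask. The difficulty is that an exact oracle leaks information: the suffix at which any one item crosses the threshold may reveal the norm. We therefore arrange that every answer, on every covered suffix, is the same for all inputs.

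The algorithm shows that no better way of hiding exists. It combines the heavy/light split of [JLL+20], precision sampling [AKO11], and the representation of a decay function as a mixture of windows [CS03]. The new step is to split each window into three parts whose costs match the lower bounds.

## 2 Preliminaries

**The time-decay model.** Fix $p>2$ and $\kappa\in(0,1)$, and put $q=p/(p-1)$ and $K=n^\kappa$. The oracle of [JLL+20, NPW+26] has $\kappa=1/2$. We assume that $n$ is large and that $m$ is at most a fixed polynomial $\bar m$ in $n$. Logarithms are in base 2.

The last update has *age* 1 and the first has age $m$. Let $\mathbf x^L$ be the frequency vector of the updates of age at most $L$. A *decay function* is a non-increasing $w\ge0$ with $w(1)=1$. In the decayed vector $\mathbf y$, the entry $y_i$ is the sum of $w(\tau)$ over the ages $\tau$ at which $i$ occurs.

**Definition 1 (Horizons).** Let $H_L=\{i:(x_i^L)^p\ge\|\mathbf x^L\|_p^p/K\}$. An oracle with *horizons* $\mathcal L\subseteq[m]$ tells whether $i\in H_L$, for any $i\in[n]$ and $L\in\mathcal L$. For an integer $A\ge 0$, let $A^+$ be the least horizon greater than $A$, or $\infty$ if there is none.

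Suffix compatibility is the case $\mathcal L=[m]$. Let $S(w,\mathcal L)\ge1$ be the least number of bits with which a one-pass algorithm can estimate $\|\mathbf y\|_p^p$ within a factor of 2, with probability $2/3$. The algorithm may depend on $m$, $w$ and $\mathcal L$, and may make any number of queries at any time.

**The parameters.** Define
$$\mu(L)=\max\{L^{1/p},\,L/n^{1/q}\},\qquad \nu=\max_{L\in[m]}w(L)\mu(L),\qquad b(\tau)=\nu/w(\tau),$$
with $b(0)=0$, and $b(\tau)=\infty$ if $w(\tau)=0$. Up to a logarithmic factor, $\nu$ is the least possible value of $\|\mathbf y\|_p$. An item needs $b(\tau)$ updates of weight $w(\tau)$ to reach this value. Next let
$$N=\max_{L\in[m]}\big(L/b(L)\big)^q,\qquad M(L)=\min_{0\le\tau\le L}\big(L-\tau+b(\tau)\big),\qquad M(\infty)=\infty .$$
Informally, $N$ is the effective size of the universe, and $M(L)$ is the largest mask that fits in the last $L$ updates at decayed cost $O(\nu)$. For integers $0\le A<B\le m$ with $w(B)>0$, and $E\in[m]\cup\{\infty\}$, let
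$$\phi(A,B,E)=\Big(\frac{B-A}{b(B)}\Big)^{q}\cdot\min\Big\{1,\ \frac1K\Big(1+\frac{M(E)}{b(B)}\Big)^p\Big\}.$$
This will be roughly the size of a disjointness instance at ages $(A,B]$ that is hidden from all horizons $L\ge E$. Finally, put
$$\Phi=\max_{A<B}\phi(A,B,A^+),\qquad D(w,\mathcal L)=\min\{N,K\}+\Phi .$$

**Theorem 1.** *For every decay function $w$ and every $\mathcal L\subseteq[m]$, we have $S(w,\mathcal L)=\widetilde\Theta(D(w,\mathcal L)^{1-2/p})$. The hidden factors do not depend on $w$ or $\mathcal L$.*

We will use that $\nu\ge1$, $b(L)\ge\mu(L)\ge 1$ and $(L/\mu(L))^q=\min\{L,n\}$. Hence $1\le N\le n$. Also $N/K\le\Phi\le N$, where the first inequality comes from taking $A=0$. Set $\ell=2\lceil\log m\rceil+1$ and $\lambda=40\ell$.

**Lemma 2.1.** *The following hold for every stream.*

*(a) $\|\mathbf y\|_p\ge w(L)\|\mathbf x^L\|_p$ for all $L$, and $\|\mathbf y\|_p\ge\nu$.*

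*(b) $\|\mathbf x^L\|_p\le M(L)\|\mathbf y\|_p/\nu$ for all $L$.*

*(c) Suppose that a subset of the updates has suffix vectors $\mathbf v^L$ with $w(L)\|\mathbf v^L\|_p\le T$ for all $L$, where $T\ge1$. Then its decayed vector has norm at most $\ell T$.*

*Proof.* For (a), we have $\mathbf y\ge w(L)\mathbf x^L$ coordinatewise. Also $\|\mathbf x^L\|_p\ge\mu(L)$, by integrality and Hölder's inequality. For (b), use $\|\mathbf x^L\|_p\le L-\tau+\|\mathbf x^\tau\|_p$ and (a).

For (c), group the ages by the condition $w(\tau)\in(2^{-j-1},2^{-j}]$, for $0\le j<\lceil\log m\rceil$. A group whose oldest age is $L$ contributes at most $2w(L)\|\mathbf v^L\|_p\le2T$. The remaining ages have total weight at most 1. ∎

**Set disjointness.** In $\mathrm{DISJ}_{d,t}$, each of $t$ players holds a subset of $[d]$, where $2\le t\le d$. In a NO instance the sets are pairwise disjoint. In a YES instance they all share one element and are otherwise disjoint. In both cases their total size is at most $2d$. In a one-way protocol the players speak once each, in order.

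**Proposition 1 ([CKS03]).** *Every randomized one-way protocol for $\mathrm{DISJ}_{d,t}$ whose error is at most a fixed constant below $1/2$ communicates $\Omega(d/t)$ bits in total.*

## 3 Lower Bounds for General Time-Decay Models

We treat the two terms of $D$ separately.

### 3.1 The masking framework

Call $(A,B,E)$ *admissible* if $w(\tau)\le2w(B)$ for all ages $\tau\ge(A+B)/2$ and $\phi=\phi(A,B,E)\ge\lambda^{C}$. Here $C$ is a sufficiently large constant depending on $p$. For such a triple, let $G=B-A$, $b=b(B)$, $Z=(G/b)^q$, and
$$R=\Big\lceil\frac{(40\lambda)^pZ}{\phi}\Big\rceil,\qquad d=\Big\lfloor\frac{Z}{36R}\Big\rfloor,\qquad t=\big\lceil\lambda(Z/R)^{1/p}\big\rceil,\qquad c=\big\lceil b/Z^{1/p}\big\rceil .$$
Since $b\ge\mu(G)$, we have $\phi\le Z\le\min\{G,n\}\le b^p$. It follows that $Z/R\ge\phi/(2(40\lambda)^p)$, that each ceiling is at most twice its argument, and that $2\le t\le d$. Therefore
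$$(dR)^{1/p}c\le2b,\qquad \lambda b\le R^{1/p}tc\le4\lambda b,\qquad 2dRc\le G/9,\qquad d/t^2=\widetilde\Omega(\phi^{1-2/p}).\tag{1}$$

**Construction 1.** Take $k\le\ell$ admissible triples whose intervals $(A,B]$ are disjoint and whose values $Z$ sum to at most $n$. Each triple, together with an instance of its own $\mathrm{DISJ}_{d,t}$, is a *gadget*. Reserve one item $\star$, a set of $n'=\lfloor n/2\rfloor$ filler items, and $dR$ private items for each gadget, with $R$ of these assigned to each element of $[d]$. The stream is as follows.

1. **Payload.** The *slots* of a gadget are the odd ages in $(A+3G/4,B]$. The players fill them in order of arrival. For each element in a player's set, that player inserts $c$ copies of each of its $R$ items.
2. **Near mask.** For each gadget, $\star$ occupies $\lceil b\rceil$ fixed even ages in $[A+G/2,A+3G/4]$.
3. **Far mask.** For each gadget with $E<\infty$, $\star$ occupies all even ages in $(E-M(E)/2,E]$.
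4. **Guard.** The item $\star$ occupies each age $2j\le m$ with $\lceil\mu(j)\rceil>\lceil\mu(j-1)\rceil$.
5. **Filler.** Every other age $\tau$, including each unused slot, holds filler item number $\tau\bmod n'$.

The ages in steps 2–4 may coincide. Since $G/b=Z^{1/q}$ is large, the near mask fits and there are at least $G/9$ slots. These suffice by (1).

In a suffix of length $L\ge2$, the guard has $\lceil\mu(\lfloor L/2\rfloor)\rceil\in[\mu(L)/3,\,2\mu(L)]$ updates. In a suffix of any length $L$, each filler item occurs at most
$$\lceil L/n'\rceil\le\max\{1,\,5\mu(L)/n^{1/p}\}\tag{2}$$
times, so the filler has norm at most $5\mu(L)$.

**Lemma 3.1.** *If all instances are NO, then $\|\mathbf y\|_p\le18\ell\nu$. If one is YES, then $\|\mathbf y\|_p\ge40\ell\nu$.*

*Proof.* By Lemma 2.1(c), the guard and the filler contribute at most $7\ell\nu$. A near mask and a NO payload each have unweighted norm at most $2b$ and weights at most $2w(B)$. Each therefore contributes at most $4\nu$.

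An age $\tau$ in a far mask satisfies $M(E)\le E-\tau+b(\tau)\le M(E)/2+b(\tau)$, so $w(\tau)\le2\nu/M(E)$. The mask has at most $M(E)/4+1$ updates and $M(E)\ge1$, so it contributes at most $3\nu$. The total is at most $7\ell\nu+11k\nu\le18\ell\nu$.

In a YES instance, the items of the common element alone have decayed norm at least $R^{1/p}tc\,w(B)\ge\lambda\nu$. ∎

Say that $L$ *reaches* a gadget if $L>A+3G/4$.

**Lemma 3.2.** *Suppose that at most one instance is YES. Suppose also that each gadget reached by $L$ either (i) has $E\le L$, or (ii) holds a NO instance and has $Z>2^pK$. Then $H_L$ is determined by $L$ and the triples alone.*

*Proof.* If $L$ reaches no gadget, then $\mathbf x^L$ does not depend on the instances. Otherwise we show that $H_L=\{\star\}$.

Let $X=x^L_\star$. The guard gives $X\ge\mu(L)/3$, and the near masks give $X\ge b\geq 1$ for each gadget reached. By (1),
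$$\|\mathbf x^L\|_p\le X+5\mu(L)+2kX+4\lambda X\le5\lambda X .$$
Since $K\ge(5\lambda)^p$ for large $n$, we have $\star\in H_L$.

It remains to show that every other item occurs fewer than $X/K^{1/p}$ times. In case (i), the suffix contains the far mask. So $X\ge M(E)/4-1$, and hence $b+M(E)\le9X$. The definition of $R$ gives $R^{1/p}\ge40\lambda K^{1/p}b/(b+M(E))$. A payload item therefore occurs at most
$$tc\le\frac{4\lambda b}{R^{1/p}}\le\frac{b+M(E)}{10K^{1/p}}<\frac X{K^{1/p}}$$
times. In case (ii), it occurs at most $c\le2b/Z^{1/p}<X/K^{1/p}$ times.

As $c\ge1$, either case also shows that $X/K^{1/p}>1$. By (2), a filler item occurs at most $\max\{1,15X/n^{1/p}\}<X/K^{1/p}$ times. ∎

**Lemma 3.3.** $S(w,\mathcal L)=\widetilde\Omega(\Phi^{1-2/p})$.

*Proof.* We may assume that $\Phi\ge\lambda^C$. Let $A<B$ attain $\Phi$, and put $B'=A+\lceil(B-A)/2\rceil$. Replacing $B$ by $B'$ cannot decrease the second factor of $\phi(A,B,A^+)$. By maximality it cannot increase the first, so $w(B')\le2w(B)$. Thus $(A,B,A^+)$ is admissible.

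Apply Construction 1 to this one triple. Every horizon that reaches the gadget is at least $A^+$. By Lemma 3.2, the players can answer all oracle queries without communicating. They simulate the algorithm, each passing on its memory and the current position, and the last player finishes the stream.

By Lemma 3.1, the YES and NO values of $\|\mathbf y\|_p^p$ differ by a factor greater than 4, so the estimate decides the instance. Proposition 1 gives $t\,(S+O(\log m))=\Omega(d/t)$, and (1) completes the proof. ∎

### 3.2 Instances in which every item is heavy

The next lemma adapts the lower bound of [JLL+20] so that it survives decay and queries to all suffixes.

**Lemma 3.4.** $S(w,[m])=\widetilde\Omega(\min\{N,K\}^{1-2/p})$.

*Proof.* We may assume that $\min\{N,K\}\ge\lambda^C$. Let $B$ attain $N$. Then $B\ge N$, and $Lw(L)\le Bw(B)$ for all $L$. In particular, $w(\tau)\le2w(B)$ for $\tau>B/2$. Set
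$$d=\Big\lfloor\frac{\min\{N,K\}}{(8\lambda)^p}\Big\rfloor,\qquad t=\lceil4\lambda d^{1/p}\rceil,\qquad c=\Big\lfloor\frac B{10d}\Big\rfloor,\qquad T=\frac{Bw(B)}{d^{1/q}}\ge\nu .$$
The stream uses only the items $[d]$. The players of $\mathrm{DISJ}_{d,t}$ insert $c$ copies of each of their elements at the odd ages in $(B/2,B]$. There are at least $B/5\ge 2dc$ such ages. Every other age $\tau$ holds the item congruent to $\lceil\tau/2\rceil$ modulo $d$.

In a suffix of length $L$, these other updates have norm at most $2\max\{L^{1/p},L/d^{1/q}\}$. By Lemma 2.1(c), their decayed norm is at most $2\ell T$. A NO instance thus has $\|\mathbf y\|_p\le2\ell T+2w(B)d^{1/p}c\le3\ell T$. A YES instance has $\|\mathbf y\|_p\ge tc\,w(B)\ge\lambda T/5=8\ell T$.

For $L\le B/2$, the suffix does not depend on the instance. For $L>B/2$, the even ages give each of the $d$ items at least $L/(4d)$ occurrences, while
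$$\|\mathbf x^L\|_p\le 2L/d^{1/q}+(d^{1/p}+t)c\le2\lambda L/d^{1/q}.$$
Each of these items therefore holds at least a $1/((8\lambda)^pd)\ge1/K$ fraction of $\|\mathbf x^L\|_p^p$, and $H_L=[d]$. All oracle answers are again known to the players. The same simulation gives $S+O(\log m)=\Omega(d/t^2)$. ∎

## 4 Algorithm and Analysis for General Time-Decay Models

**Theorem 2.** *Given $\varepsilon\in[1/n,1)$ and $\bar D\in[1,2n]$, there is a one-pass algorithm that uses $\bar D^{1-2/p}\,\mathrm{poly}(1/\varepsilon,\log n)$ bits and has the following guarantee. For any fixed $w$ with $D(w,\mathcal L)\le\bar D$, revealed after the stream, it returns a $(1\pm\varepsilon)$-approximation of $\|\mathbf y\|_p^p$ with probability at least $2/3$. It does not need to know $m$. It makes at most one query per update, to the covered suffix that began most recently.*

### 4.1 Splitting a window

Consider an update to $i$ at age $\tau$, and let $L$ be the least horizon with $L\ge\tau$. Color the update *red* if $L$ exists and $i\in H_L$, and *blue* otherwise.

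For $W\in[m]$, let $A$ be the largest horizon that is at most $W$, or 0 if there is none. Split $\mathbf x^W$ into three *parts*: the red updates at ages $[1,W]$, the blue updates at ages $[1,A]$, and the blue updates at ages $(A,W]$.

**Lemma 4.1.** *Suppose that $w(W)>0$, and let $V=\|\mathbf y\|_p/w(W)$. For each part $\mathbf v$ there is $\beta\in[1/K,1]$ such that*
$$\|\mathbf v\|_\infty^p\le\beta V^p\qquad\text{and}\qquad\beta^{1-2/p}\|\mathbf v\|_2^2=O(D^{1-2/p}V^2\log n).$$

*Proof.* Lemma 2.1(a) gives $\|\mathbf x^W\|_p\le V$ and $V\ge b(W)$. If the part lies in an interval of $G$ ages, then Hölder's inequality gives
$$\|\mathbf v\|_2^2\le\|\mathbf v\|_1^{(p-2)/(p-1)}\|\mathbf v\|_p^{q}\le V^2\big((G/b(W))^q\big)^{1-2/p}\le V^2N^{1-2/p}.\tag{3}$$

For the red part, group the lengths $L$ by $\lfloor\log\|\mathbf x^L\|_p^p\rfloor$. If $L^*$ is the largest length in a group, then every item that is heavy for some length in that group has $(x_i^{L^*})^p\ge\|\mathbf x^{L^*}\|_p^p/(2K)$. So only $O(K\log n)$ items have red updates, and $\|\mathbf v\|_2^2\le O(K\log n)^{1-2/p}V^2$. Together with (3), this proves the claim with $\beta=1$.

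For the blue parts, let $L$ be any horizon. We claim that an item $i$ has at most $\|\mathbf x^L\|_p/K^{1/p}$ blue updates of age at most $L$. Indeed, the oldest of them was colored using a horizon $L'\le L$. That suffix contains all of them, and $i\notin H_{L'}$.

For the second part, take $L=A$ and $\beta=1/K$, and use (3) with $N/K\le\Phi$. For the third part, take $\beta=\min\{1,(1+M(A^+)/b(W))^p/K\}$. If $A^+<\infty$, Lemma 2.1(b) gives $\|\mathbf x^{A^+}\|_p\le M(A^+)V/b(W)$, which proves the first inequality. If $A^+=\infty$, then $\beta=1$ and that inequality is immediate. By (3), $\beta^{1-2/p}\|\mathbf v\|_2^2\le\phi(A,W,A^+)^{1-2/p}V^2$. Empty parts need no argument. ∎

### 4.2 Recording large coordinates

The next structure follows two known ideas. We count an item exactly once a sketch has detected it [BGL+18], and we keep only counter overflows when the sketch is discarded [BEFK16].

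**Lemma 4.2.** *Fix a substream, positive integer weights $a_i$ computable from $i$, a threshold $\theta>0$ and an integer $Q\ge1$, with $a_i,Q,\theta,1/\theta\le\mathrm{poly}(n)$. For an interval $I$ of ages, let $\mathbf v^I$ be the frequency vector of the substream in $I$, and put $z^I_i=a_iv_i^I$.*

*There is an $\widetilde O(Q)$-bit structure, called a recorder, that returns $\hat{\mathbf v}^I$ with $0\le\hat{\mathbf v}^I\le\mathbf v^I$ for any $I$. With probability $1-1/\mathrm{poly}(n)$, it satisfies $a_i(v_i^I-\hat v_i^I)\le8\theta$ for all $i$ whenever $I\subseteq[1,W]$ and*
$$\|\mathbf z^I\|_2^2\le Q\theta^2,\qquad \sum_i\big\lfloor z_i^{[1,W]}/\theta\big\rfloor\le Q.\tag{4}$$

*Proof.* A *record* certifies a group of $\lceil\theta/a_i\rceil$ consecutive occurrences of $i$ in the substream. It stores $i$ and the times of the first and last of them. The groups are disjoint, and we keep the $Q$ records that start latest. The estimate $\hat v_i^I$ counts the occurrences in kept records that lie inside $I$, so it never exceeds $v_i^I$.

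If $a_i\ge\theta$, each occurrence of $i$ forms a record. The other updates are divided into *epochs*. Let $\mathbf z$ be the weighted vector of the current epoch so far. With fresh randomness in each epoch, run an AMS sketch [AMS99] that estimates $\|\mathbf z\|_2^2$ within a factor of 2, and a CountSketch [CCF04] with coordinate error $\|\mathbf z\|_2/(9\sqrt Q)$. By a union bound, both are correct at all times with high probability.

End the epoch when the AMS estimate exceeds $2Q\theta^2$. Then $\|\mathbf z\|_2\le3\sqrt Q\,\theta$ throughout, so the coordinate error is at most $\theta/3$. Each completed epoch has $\|\mathbf z\|_2^2>Q\theta^2$.

When an update to $i$ leaves its estimate at $2\theta/3$ or more, *track* $i$ for the rest of the epoch: count its later occurrences and group them into records. A tracked item has $z_i\ge\theta/3$, so room for $81Q$ tracked items is enough. In one epoch, an item loses weight less than $2\theta$ before tracking starts and less than $\theta$ in an unfinished group.

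Now assume (4). By the first condition, $I$ contains no completed epoch, so it meets at most two epochs. By the second, at most $Q$ records start in the last $W$ steps, so none of these was discarded. Finally, at most two records of $i$ cross an endpoint of $I$, and each has weight less than $\theta$ inside $I$. The total loss is at most $2\cdot3\theta+2\theta$. ∎

### 4.3 The algorithm

It suffices to obtain error $O(\varepsilon)$ for small $\varepsilon$. Choose an even $h=\Theta(\varepsilon^{-2})$ and $J=\Theta(\varepsilon^{-1}\log n)$, and put $\eta=\varepsilon/J$. Then choose $Q=\Theta(hJ\eta^{-p}\bar D^{1-2/p}\log n)$. All three implicit constants are sufficiently large. Let $P$ be a prime with $n/\varepsilon\le P=O(n/\varepsilon)$.

> **Algorithm 1. Time-decayed $F_p$ estimation with arbitrary horizons.**
>
> **During the stream,** color each update and run $h$ independent repetitions of the following.
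> 1. Draw pairwise independent $u_1,\dots,u_n$, uniform on $\{1/P,2/P,\dots,1\}$. Put $a_i=\lceil u_i^{-1/p}\rceil$.
> 2. For each color, and all powers of two $\theta\in[\eta/2,\bar m^2/\varepsilon]$ and $\rho\in[1/n,1]$, run a recorder on the updates of that color with $u_i\le\rho$.
>
> **On receiving $w$:**
>
> 3. Let $w'(\tau)=0$ if $w(\tau)<\varepsilon/m$. Otherwise round $w(\tau)$ down to a power of $1-\varepsilon$. The vector decayed by $w'$ is $\mathbf y'=\sum_j\delta_j\mathbf x^{W_j}$, with at most $J$ terms and $0<\delta_j\le w(W_j)$.
> 4. In each repetition, estimate each part of each $\mathbf x^{W_j}$ by the coordinatewise maximum over the recorders of its color. Add these estimates with coefficients $\delta_j$ to obtain $\hat{\mathbf y}$.
> 5. Let $\hat\zeta$ be the $(h/2)$-th largest of the $hn$ numbers $\hat y_iu_i^{-1/p}$ from all repetitions. Output $\hat\zeta^p/2$.

**Finalizing the proof of Theorem 2.** There are $O(h\log^2n)$ recorders, which gives the space bound. Write $Y=\|\mathbf y\|_p\ge1$. Rounding gives $\|\mathbf y-\mathbf y'\|_p\le\varepsilon Y+\varepsilon\le2\varepsilon Y$.

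Fix a repetition, a length $W=W_j$, and a part $\mathbf v$ with interval $I$. Take $V$ and $\beta$ from Lemma 4.1, and note that $1\le V\le m^2/\varepsilon$. Consider the recorder with $\theta\in(\eta V/2,\eta V]$ and with the least $\rho\ge\min\{1,\beta/\eta^p\}$. Since $\mathbb E[a_i^2\mathbf 1_{u_i\le\rho}]\le4\int_0^\rho u^{-2/p}\,du$, Lemma 4.1 gives
$$\mathbb E\|\mathbf z^I\|_2^2=O(\rho^{1-2/p}\|\mathbf v\|_2^2)=O(\eta^{-p}\bar D^{1-2/p}\log n)\,\theta^2 .$$
Since $\Pr[u_i\le u]\le u$, we also have
$$\mathbb E\sum_i\big\lfloor z_i^{[1,W]}/\theta\big\rfloor\le\sum_i\sum_{k\ge1}\Big(\frac{2x_i^W}{k\theta}\Big)^p=O(\eta^{-p}).$$
Apply Markov's inequality and a union bound over the at most $3hJ$ choices. With probability at least $0.9$, condition (4) holds and the recorder succeeds for all of them.

On this event, $u_i^{-1/p}(v_i-\hat v_i)\le8\eta V$ for every $i$. For $u_i\le\rho$ this is Lemma 4.2. For $u_i>\rho$ we already have $u_i^{-1/p}v_i\le(\beta/\rho)^{1/p}V\le\eta V$. Taking the maximum over recorders can only reduce the error, because none overestimates. As $\delta_jV\le Y$, summing over all parts gives
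$$u_i^{-1/p}\,|y'_i-\hat y_i|\le24\varepsilon Y.\tag{5}$$

Let $\zeta$ be the $(h/2)$-th largest of the exact numbers $y_i'u_i^{-1/p}$, and let $F=\|\mathbf y'\|_p^p$. For $T\ge F$, count those whose $p$-th power is at least $T$. The count has mean in $[hF/T-\varepsilon h,\,hF/T]$ and variance at most $h$. Chebyshev's inequality at $T=F/(1/2\pm3\varepsilon)$ shows that $\zeta^p=(2\pm O(\varepsilon))F$ with probability at least $0.9$. By (5), $|\hat\zeta-\zeta|\le24\varepsilon Y$. The output is therefore $(1\pm O(\varepsilon))Y^p$. ∎

**Finalizing the proof of Theorem 1.** Theorem 2 with $\varepsilon=1/2$ gives the upper bound. Since $S(w,\mathcal L)\ge S(w,[m])$, Lemmas 3.3 and 3.4 give the lower bound. ∎

## 5 Tight Bounds for the Sliding-Window Model

A window of size $W$ has $w(\tau)=1$ for $\tau\le W$ and $w(\tau)=0$ otherwise. If $W$ and $m$ are both known when the horizons are chosen, the single horizon $W$ is enough. We consider the two settings in which one of them is not.

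**Theorem 3.** *Let $K=\sqrt n$ and $r\ge1$. In each of the following settings, the space complexity is*
$$\widetilde\Theta\Big(n^{1/2-1/p}+\frac{n^{1-2/p}}{r^{(p-2)/(p-1)}}\Big).$$

*(a) The window size $W\in[n,\bar m/2]$ is fixed, the covered suffixes begin at times $1,1+g,1+2g,\dots$ with $g=\lceil W/r\rceil$, and we take the worst stream length.*

*(b) The length $m\ge2n$ is fixed, at most $r$ horizons are placed optimally, and we then take the worst window size $W\le m$.*

*Proof.* For $W\le m$ we have $b(\tau)=\mu(W)$ for $1\le\tau\le W$, and $N=\min\{W,n\}$. Since $q(1-2/p)=(p-2)/(p-1)$, it suffices to show that the worst-case value of $D$ is $\widetilde\Theta(\sqrt n+n/r^q)$.

For the upper bound, let $A_0$ be the largest horizon that is at most $W$, or 0. If $A<A_0$, then $M(A^+)\le\mu(W)$, so $\phi(A,B,A^+)\le2^p\sqrt n$. If $A\ge A_0$, then $\phi(A,B,A^+)\le((W-A_0)/\mu(W))^q$. Hence
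$$D=O\Big(\sqrt n+n\Big(\frac{W-A_0}{W}\Big)^q\Big).$$
In (a) we have $W-A_0\le g-1\le W/r$. If $m<W$, the window is the whole stream, which is covered, and we use the bound with $W=A_0=m$. In (b), place $r'=\lfloor r/(1+\log m)\rfloor$ evenly spaced horizons in each dyadic range of lengths. Then $W-A_0\le W/r'$ for all $W$. If $r'=0$, the bound $D\le2n$ is enough.

For the lower bound we use $W\ge n$, so that $D\ge\sqrt n$ and $\mu(W)=W/n^{1/q}$. We may assume that $n/r^q\ge\sqrt n$, and then $W/r$ is large. We arrange that all horizons are at distance at least $\Delta$ from $W$, for an integer $\Delta=\Theta(W/r)$ with $\Delta\le W$. In (a), take $m=W+\lfloor g/2\rfloor$. In (b), take $W$ in the middle of the longest gap that the horizons leave in $[m/2,m]$.

Let $A=W-\Delta$. Then $A^+\ge W+\Delta$, and so $M(A^+)\ge\Delta$. We have $\Delta/\mu(W)=\Theta(n^{1/q}/r)$ and $(n^{1/q}/r)^p\ge n/r^q\ge K$. Therefore $\phi(A,W,A^+)=\Omega(n/r^q)$. ∎

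The two terms in Theorem 3 are equal at $r=n^{1/2-1/(2p)}$.

## 6 Tight Bounds for the Polynomial-Decay Model

If $\tau w(\tau)=O(1)$, then $N=O(1)$, so polylogarithmic space suffices without an oracle. This covers $w(\tau)=\tau^{-s}$ for $s\ge1$, and exponential decay with a fixed base below 1. For the rest of this section, fix $0<s<1$ and let
$$w(\tau)=\tau^{-s},\qquad n^{1/(1-s)}\le m\le\bar m,\qquad \sigma=\max\Big\{0,\frac{sp-1}{sp-s}\Big\}.$$
Hidden factors may depend on $s$, but not on $r$.

### 6.1 Horizons fixed in advance

**Theorem 4.** *For every $r\ge1$,*
$$\min_{|\mathcal L|\le r}S(w,\mathcal L)=\widetilde\Theta\big(n^{(1-2/p)\max\{\kappa,\;1-\kappa+\kappa\sigma^r\}}\big).$$
*For $K=\sqrt n$ this is $\widetilde\Theta(n^{(1/2-1/p)(1+\sigma^r)})$. For $r=1$ the bound is attained by the whole-stream oracle $\mathcal L=\{m\}$.*

The maximum in the exponent is at least $1/(2-\sigma^r)$ for every $\kappa$. So when $s>1/p$ and $r$ is constant, changing the threshold does not recover the exponent $1/2-1/p$.

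*Proof.* Our assumption on $m$ gives $\max\{1,m^{1/p-s}\}\le m^{1-s}/n^{1/q}$. Hence $\nu=m^{1-s}/n^{1/q}$, $b(\tau)=\nu\tau^s$ and $N=n$. Considering $\tau\le L/2$ and $\tau>L/2$ in the definition of $M$ gives
$$\tfrac12\min\{L,b(L)\}\le M(L)\le b(L).$$
For real $\tau\in(0,m]$, define the increasing function $\alpha$ by $n^{\alpha(\tau)}=(\tau/b(\tau))^q=n(\tau/m)^{q(1-s)}$. Let $\gamma=s(p-1)/(1-s)$, so that $\sigma=\max\{0,1-1/\gamma\}$. Then
$$\big(b(L)/b(B)\big)^p=n^{\gamma(\alpha(L)-\alpha(B))}.$$
If $L\ge B$ is a horizon, then $M(A^+)\le b(L)$ for all $A<B$. Thus
$$\phi(A,B,A^+)\le\min\big\{n^{\alpha(B)},\ 2^pn^{\alpha(B)-\kappa+\gamma(\alpha(L)-\alpha(B))}\big\}.\tag{6}$$
Put $\xi=1-\kappa+\kappa\sigma^r$. By Theorem 1, it suffices to show that the least possible $\Phi$ is $\Theta(n^\xi)$.

If $s\le1/p$, then $\gamma\le1$. With $L=m$, inequality (6) gives $\Phi\le2^pn^{1-\kappa}$. This matches $\Phi\ge N/K$.

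Now let $s>1/p$, so that $\gamma>1$. For $0\le j\le r$, put $\alpha_j=1+\kappa\sigma^r-\kappa\sigma^{r-j}$, and define $\tau_j$ by $\alpha(\tau_j)=\alpha_j$. Then $\tau_0=m$ and $\alpha_r=\xi$. Each $\tau_j$ is large, because $\tau_j/b(\tau_j)\ge n^{(1-\kappa)/q}$. For $1\le j\le r$,
$$\alpha_{j-1}-\alpha_j=\kappa\sigma^{r-j}/\gamma,\qquad\text{and so}\qquad\alpha_j-\kappa+\gamma(\alpha_{j-1}-\alpha_j)=\xi.\tag{7}$$

For the upper bound, use the horizons $\lceil\tau_0\rceil,\dots,\lceil\tau_{r-1}\rceil$. If $B\le\tau_r$, the first term of (6) is at most $n^\xi$. If $\tau_j<B\le\tau_{j-1}$, take $L=\lceil\tau_{j-1}\rceil$. The second term of (6) decreases in $B$, so it is $O(n^\xi)$ by (7).

For the lower bound, let $A_j=\lfloor\tau_j/2\rfloor$ and $B_j=\lfloor\tau_j\rfloor$. For $j\ge1$ and $E\ge A_{j-1}$, we have $M(E)=\Omega(b(\tau_{j-1}))$. By (7) and $\alpha_j\ge\xi$,
$$\phi(A_j,B_j,E)=\Omega(n^\xi).\tag{8}$$
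The $r+1$ intervals $I_0=(A_0,m]$ and $I_j=(A_j,A_{j-1}]$, for $1\le j\le r$, are disjoint. So one of them contains no horizon. If it is $I_0$, then $\Phi\ge\phi(A_0,m,\infty)=\Omega(n)$. If it is $I_j$ with $j\ge1$, then $A_j^+>A_{j-1}$ and (8) applies. ∎

### 6.2 Horizons chosen adaptively

**Theorem 5.** *Let $1/p<s<1$, $K=\sqrt n$ and $r\ge1$. Suppose that an algorithm has the full suffix-compatible oracle, but queries at most $r$ distinct suffixes in each run. It may choose them adaptively and at random. If it estimates $\|\mathbf y\|_p^p$ within a factor of 2 with probability $2/3$, then it uses $\widetilde\Omega(n^{(1/2-1/p)(1+\sigma^{12r})})$ bits.*

*Proof.* Let $k=12r$. If $n^{\sigma^k}$ is at most a large constant, the claim follows from Lemma 3.4. Otherwise, use the notation of the preceding proof with $k$ in place of $r$. By (7), the sequences $\tau_j$ and $n^{\alpha_j}$ both fall by a factor of at least 2 at each step. In particular, $k\le\ell$.

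The triples $(A_j,B_j,A_{j-1})$, for $1\le j\le k$, are admissible by (8), and their intervals $(A_j,B_j]$ are disjoint. Their values $Z_j$ satisfy $\Omega(n^{\alpha_j})\le Z_j\le n^{\alpha_j}$. Hence $\sum_jZ_j\le n$, and $Z_j=\Omega(Kn^{\sigma^k/2})$ exceeds $2^pK$. Apply Construction 1 to all $k$ triples.

We need a distributional form of Proposition 1. By Yao's principle, each gadget has an input distribution on which error at most $0.49$ requires $\Omega(d/t)$ bits. This distribution gives each answer probability at most $0.51$. Let $\mathcal D_j^0$ and $\mathcal D_j^1$ be its restrictions to NO and YES instances. If a protocol's acceptance probability on $\mathcal D_j^1$ exceeds that on $\mathcal D_j^0$ by $1/4$, its error is at most $0.51\cdot\frac34<0.49$. Such a protocol therefore needs $\Omega(d/t)$ bits.

Run the algorithm with every instance drawn independently from its NO distribution. The intervals $I_1,\dots,I_k$ are disjoint. So for some $j$, the algorithm queries a length in $I_j$ with probability at most $r/k=1/12$.

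The players put their instance in gadget $j$, and draw the others from the NO distributions using public coins. They simulate the algorithm as in Lemma 3.3. By Lemma 3.2, they can correctly answer every query with $L\notin I_j$. If the algorithm queries a length in $I_j$, they stop and accept. Otherwise they accept if the estimate indicates the YES case of Lemma 3.1.

They accept with probability at least $2/3$ on $\mathcal D_j^1$, and at most $1/3+1/12$ on $\mathcal D_j^0$. The difference is at least $1/4$. By (1) and (8), the space is $\widetilde\Omega(n^{(1-2/p)\xi})$ with $\xi=(1+\sigma^k)/2$. ∎

For $1/p<s<1$, Theorem 4 gives space $\widetilde O(n^{1/2-1/p})$ with $\lceil\log\log n/\log(1/\sigma)\rceil$ suffixes. By Theorem 5, every algorithm with this space bound must query $\Omega(\log\log n)$ suffixes in some run.

## References

- **[ACN+23]** A. Aamand, J. Y. Chen, H. L. Nguyen, S. Silwal, A. Vakilian. Improved frequency estimation algorithms with and without predictions. NeurIPS 2023.
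- **[AKO11]** A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. FOCS 2011.
- **[AMS99]** N. Alon, Y. Matias, M. Szegedy. The space complexity of approximating the frequency moments. JCSS, 1999.
- **[BEFK16]** R. Ben-Basat, G. Einziger, R. Friedman, Y. Kassner. Heavy hitters in streams and sliding windows. INFOCOM 2016.
- **[BGL+18]** V. Braverman, E. Grigorescu, H. Lang, D. P. Woodruff, S. Zhou. Nearly optimal distinct elements and heavy hitters on sliding windows. APPROX 2018.
- **[BJKS04]** Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. JCSS, 2004.
- **[CCF04]** M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. Theoretical Computer Science, 2004.
- **[CKS03]** A. Chakrabarti, S. Khot, X. Sun. Near-optimal lower bounds on the multi-party communication complexity of set disjointness. CCC 2003.
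- **[CS03]** E. Cohen, M. Strauss. Maintaining time-decaying stream aggregates. PODS 2003.
- **[DGIM02]** M. Datar, A. Gionis, P. Indyk, R. Motwani. Maintaining stream statistics over sliding windows. SIAM Journal on Computing, 2002.
- **[HIKV19]** C.-Y. Hsu, P. Indyk, D. Katabi, A. Vakilian. Learning-based frequency estimation algorithms. ICLR 2019.
- **[IKPP22]** S. Im, R. Kumar, A. Petety, M. Purohit. Parsimonious learning-augmented caching. ICML 2022.
- **[IW05]** P. Indyk, D. P. Woodruff. Optimal approximations of the frequency moments of data streams. STOC 2005.
- **[JLL+20]** T. Jiang, Y. Li, H. Lin, Y. Ruan, D. P. Woodruff. Learning-augmented data stream algorithms. ICLR 2020.
- **[NPW+26]** S. Nagawanshi, S. Panthangi, C. Wang, D. P. Woodruff, S. Zhou. Learning-augmented moment estimation on time-decay models. ICLR 2026. arXiv:2603.02488.
- **[SSM24]** R. Shahout, I. Sabek, M. Mitzenmacher. Learning-augmented frequency estimation in sliding windows. arXiv:2409.11516, 2024.
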